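\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigOh}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\mat}[1]{\mathrm{mat}(#1)}

\begin{document}
\title{Sum-Then-Encode Gradient Coding\\ Beyond Fractional Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication-efficient gradient codes let $n$ workers tolerate $s$ stragglers while shortening their messages by a factor $m$. In the fractional repetition codes of Kadhe, Koyluoglu, and Ramchandran [ISIT 2020], a worker computes a single gradient on all of its data, and coding is applied only afterwards. These codes have optimal computation load, but they require $N=s+m$ to divide $n$. We ask whether divisibility is the price of summing before encoding. We show that it is for $N=2$, and that it is not for any $N\ge3$: optimal sum-then-encode codes exist for all $n\ge48N\lceil\log_2N\rceil$. Our data placements come from Kochen--Specker configurations, and they work with any linear code of length $N$ after a rescaling of its coordinates. When $s=0$, such configurations are the only way to avoid divisibility. The threshold on $n$ is tight up to a logarithmic factor, and a second construction removes this factor for $m$ up to order $N/\log N$. In particular, gradient codes with a binary encoding matrix and perfectly balanced optimal load exist for all $s\ge2$ once $n$ exceeds a constant multiple of $s$. Finally, we determine exactly the replication needed on a worst-case placement when each worker may compute a given number of weighted sums.
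\end{abstract}

\section{Introduction}
\label{sec:intro}
Large models are usually trained by spreading the data over many workers, which send gradients to a parameter server. Each iteration is delayed by slow workers, called \emph{stragglers}, and by the length of the messages. Gradient coding~\cite{Tandon,Halbawi,Raviv} replicates data to remove the first delay, and Ye and Abbe~\cite{YeAbbe} showed that replication also reduces the second. Suppose that each of $n$ workers stores $l$ of $k$ datasets. Then $s$ stragglers can be tolerated with messages $m$ times shorter than a gradient if and only if $l/k\ge(s+m)/n$.

Kadhe, Koyluoglu, and Ramchandran~\cite{KKR} attain this bound with a simpler scheme, called CommFR-GC. It splits the workers into groups of size $N=s+m$, gives the same data to all members of a group, and applies a linear code within each group. Their aim was cheap and stable decoding, but the scheme has a further useful property. A worker only needs the \emph{sum} of its partial gradients. It can therefore make one call to an unmodified gradient routine and pass the output to an encoder. A worker in~\cite{YeAbbe} needs its partial gradients separately, or else $m$ differently weighted sums of them.

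We call a code with this property a \emph{sum-then-encode} code. CommFR-GC requires $N\mid n$, and so do all the optimal sum-then-encode codes that we know from the literature. This raises a question: \emph{is divisibility necessary for an optimal code in which workers sum before they encode?}

{\bf Our Contributions:} We show that the answer is yes for $N=2$ and no for every $N\ge3$.

We first isolate the property of fractional repetition that allows an arbitrary linear code to be used. Its workers can be labeled by rank-one $N\times N$ matrices so that the labels of the holders of each dataset add up to the identity. Fractional repetition uses diagonal labels, and diagonal labels force $N\mid n$. Labels that do not commute can escape this condition, for the same reason that the Kochen--Specker theorem~\cite{KS} holds. We call the resulting framework {\bf Comm}unication-Efficient {\bf K}ochen--{\bf S}pecker {\bf G}radient {\bf C}oding (\emph{CommKS-GC}).

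Our main result (Theorem~\ref{thm:main}) constructs labeled placements explicitly for all $N\ge3$ and $n\ge48N\lceil\log_2N\rceil$. One placement is optimal for every split $N=s+m$, and decoding requires solving one system of size at most $N$. For $m$ up to order $N/\log N$, a randomized construction needs only $n\ge C_0N$ with $C_0$ an absolute constant (Theorem~\ref{thm:linear}). Conversely, $N\nmid n$ is impossible if $N=2$ or $n<2N$ (Theorem~\ref{thm:converse}). The interest of these results lies in meeting the bound exactly, since for $n\gg N$ one can come close to it by leaving $n\bmod N$ workers idle.

We also consider placements that the code designer cannot choose. If each worker may compute $\tau$ weighted sums, then replication $s+m+\lceil m/\tau\rceil-1$ always suffices, and no smaller value does (Theorem~\ref{thm:weighted}).

{\bf Related Work:} For $m=1$, a code with a binary encoding matrix is a sum-then-encode code. The binary codes of~\cite{CMH,OKB} drop the condition $(s+1)\mid n$ of~\cite{Tandon}, but their loads become unequal. They also decode by adding a subset of the messages. That is impossible with equal optimal loads when $(s+1)\nmid n$, and our decoders use real coefficients. For $m>1$, the first construction of Munim and Ramamoorthy~\cite{MR} is of sum-then-encode type, but it targets approximate recovery. The codes of~\cite{JM} attain replication $s+m$ on arbitrary placements with unrestricted linear encoders.

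Families of orthogonal bases in which every vector occurs an even number of times give the well-known parity proofs of the Kochen--Specker theorem~\cite{Cabello}. For orthogonal projections, our labeling condition describes a quantum perfect matching of a hypergraph~\cite{Cui}, and complete graphs of odd order at least $7$ are shown there to have one. Ben-Zvi, Ma, and Reyes~\cite{BMR} study non-orthogonal idempotents and use a count modulo $3$ over finite fields. Related obstructions appear in the study of group-valued measures~\cite{HJS}, and labels given by pairs of vectors go back to Haemers~\cite{Haemers}. We need a counting proof of small size, modulo an arbitrary divisor of the dimension. Constructing it is our main technical step.

\section{Problem Setup}
\label{sec:setup}

\subsection{Distributed Training}
We consider one iteration of a gradient method. The current batch is split into datasets $D_1,\ldots,D_k$ of equal size. The partial gradient $g_i\in\R^d$ is the gradient of the loss on $D_i$, and the server needs $g=\sum_ig_i$. We treat $g_1,\ldots,g_k$ as arbitrary vectors and write $[n]=\{1,\ldots,n\}$.

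\subsection{Gradient Coding}
A \emph{placement} gives worker $j\in[n]$ the datasets indexed by a set $S_j\subseteq[k]$ of size $l$. Let $A_i=\{j:i\in S_j\}$, and call $|A_i|$ the \emph{replication} of $D_i$. As in~\cite{YeAbbe}, we assume $m\mid d$ and use linear encoders. Thus, with $r=d/m$, worker $j$ sends
\begin{equation}
\tilde g_j=\sum_{i\in S_j}M_{ji}\,g_i,\qquad M_{ji}\in\R^{r\times d}.
\end{equation}
The code \emph{achieves} $(l,m,s)$ if any $n-s$ messages determine $g$. The decoders can then be taken to be linear.

Every dataset must have replication at least $s+m$. Otherwise, the stragglers could leave fewer than $m$ of its holders, whose messages have total length less than $d$. Hence
\begin{equation}
\label{eq:bound}
\frac lk\ge\frac{s+m}{n}.
\end{equation}
A code is \emph{optimal} if equality holds. In that case every dataset has replication exactly $N=s+m$, and $n\mid kN$. The last condition holds for the usual choice $k=n$.

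\begin{definition}
A gradient code is a \emph{sum-then-encode} code if each worker sends $\tilde g_j=M_ju_j$, where $u_j=\sum_{i\in S_j}g_i$ and $M_j\in\R^{r\times d}$.
\end{definition}

{\bf Coding Scheme in~\cite{KKR}:} For $u\in\R^d$, let $\mat{u}$ be the $r\times m$ matrix whose columns are the $m$ consecutive blocks of $u$. Let $G\in\R^{m\times N}$ generate a linear code, and let $e_t$ be the $t$-th standard basis vector. The workers form $n/N$ groups with disjoint data, and all members of a group store the same datasets. If $j$ is the $t$-th worker of its group, it sends $\mat{u_j}Ge_t$.

\section{Communication-Efficient Kochen--Specker Gradient Coding (CommKS-GC)}
\label{sec:framework}
An $[N,K,\delta]$ code is a $K$-dimensional subspace of $\R^N$ with minimum Hamming distance $\delta$. Any $N-\delta+1$ columns of its generator matrix have rank $K$. It is maximum distance separable (MDS) if $\delta=N-K+1$.

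\begin{definition}
A \emph{context} in $\R^N$ is a set of $N$ rank-one matrices whose sum is $I_N$. A placement in which every dataset has replication $N$ is \emph{resolving} if there are vectors $v_j,a_j\in\R^N$ such that
\begin{equation}
\label{eq:resolving}
\sum_{j\in A_i}v_ja_j^\top=I_N\qquad\text{for all }i\in[k].
\end{equation}
We call $v_ja_j^\top$ the \emph{label} of worker $j$.
\end{definition}

\subsection{CommKS-GC Framework}
Let $G_0$ generate an $[N,K,\delta]$ code, and put $m=K$ and $s=\delta-1$. Let $G=G_0\Lambda$, where $\Lambda$ is an invertible diagonal matrix.

\noindent{\bf 1. Placement Scheme:} Use any resolving placement with replication $N$. Its load is $l=kN/n$.

\noindent{\bf 2. Encoding Scheme (Worker Side):} Worker $j$ computes $u_j$ and sends
\begin{equation}
\tilde g_j=\mat{u_j}\,Gv_j.
\end{equation}

\noindent{\bf 3. Decoding Scheme (Server Side):} Let $T$ be the set of the first $n-s$ workers to respond.
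\begin{enumerate}
\item Form the $r\times N$ matrix $Y=\sum_{j\in T}\tilde g_ja_j^\top$.
\item Take an $N\times(N-s)$ matrix $Q$ whose columns are orthonormal and orthogonal to every $a_j$ with $j\notin T$.
\item Obtain $g$ by solving
\begin{equation}
\label{eq:decode}
YQ=\mat{g}\,GQ.
\end{equation}
\end{enumerate}

\begin{table}[!t]
\renewcommand{\arraystretch}{1.1}
\caption{A resolving placement with $n=18$, $k=9$, and $N=4$, from~\cite{Cabello}. Workers are named by vectors, and $\bar1=-1$.}
\label{tab:example}
\centering
\begin{tabular}{|c|cccc|}
\hline
Dataset & \multicolumn{4}{c|}{Workers}\\
\hline
$D_1$ & $0001$ & $0010$ & $1100$ & $1\bar100$\\
$D_2$ & $0001$ & $0100$ & $1010$ & $10\bar10$\\
$D_3$ & $1\bar11\bar1$ & $1\bar1\bar11$ & $1100$ & $0011$\\
$D_4$ & $1\bar11\bar1$ & $1111$ & $10\bar10$ & $010\bar1$\\
$D_5$ & $0010$ & $0100$ & $1001$ & $100\bar1$\\
$D_6$ & $1\bar1\bar11$ & $1111$ & $100\bar1$ & $01\bar10$\\
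$D_7$ & $11\bar11$ & $111\bar1$ & $1\bar100$ & $0011$\\
$D_8$ & $11\bar11$ & $\bar1111$ & $1010$ & $010\bar1$\\
$D_9$ & $111\bar1$ & $\bar1111$ & $1001$ & $01\bar10$\\
\hline
\end{tabular}
\end{table}

\noindent{\bf Example:} Each row of Table~\ref{tab:example} is an orthogonal basis of $\R^4$, and each of the $18$ vectors occurs twice. Let $a_j$ be the vector naming worker $j$, and let $v_j=a_j/\|a_j\|^2$. Then~\eqref{eq:resolving} holds. Take the $[4,2,3]$ code from the example in~\cite{KKR}:
\[
G_0=\begin{bmatrix}1&0&1&1\\0&1&1&2\end{bmatrix},\qquad\Lambda=\mathrm{diag}(1,3,9,81).
\]
If workers $j$ and $j'$ straggle, then $GQ$ is invertible provided that $a_j$, $a_{j'}$, and the rows of $G$ are linearly independent. Expanding their determinant along the rows of $G$ gives $\sum_{t=1}^6c_t3^t$, where the $c_t\in\{0,\pm1,\pm2,\pm4\}$ are not all zero. This is nonzero, because the first nonzero $c_t$ is not divisible by $3$. The code therefore achieves $(l,m,s)=(2,2,2)$. It is optimal, although $4\nmid18$.

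\subsection{Trade-Off Characterization}

\begin{theorem}
\label{thm:framework}
For any resolving placement with replication $N$, any $[N,K,\delta]$ code, and almost every diagonal $\Lambda$, CommKS-GC achieves $(l,m,s)=(kN/n,K,\delta-1)$.
\end{theorem}
\begin{IEEEproof}
By~\eqref{eq:resolving},
\[
\sum_{j=1}^n\tilde g_ja_j^\top=\sum_{i=1}^k\mat{g_i}\,G\sum_{j\in A_i}v_ja_j^\top=\mat{g}\,G.
\]
Multiplying by $Q$ removes the terms with $j\notin T$, which proves~\eqref{eq:decode}. It remains to show that $G_0\Lambda Q$ has rank $K$.

Fix one $Q$ for each $T$, and let $J$ index $N-s$ linearly independent rows of $Q$. Suppose that the diagonal of $\Lambda$ is the indicator of $J$. Then $G_0\Lambda Q$ is a submatrix of $N-\delta+1$ columns of $G_0$ times an invertible matrix, so it has rank $K$. Hence some $K\times K$ minor of $G_0\Lambda Q$ is a nonzero polynomial in $\Lambda$. Almost every $\Lambda$ avoids the zeros of these finitely many polynomials.
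\end{IEEEproof}

\begin{remark}
Fractional repetition is resolving, with $v_j=a_j=e_t$ for the $t$-th worker of each group. With $\Lambda=I_N$, our encoder becomes that of~\cite{KKR}.
\end{remark}

Our main result is that resolving placements exist without the condition $N\mid n$.

\begin{theorem}
\label{thm:main}
Let $N\ge3$, $n\mid kN$, and $q=N/\gcd(n,N)$. If
\begin{equation}
\label{eq:threshold}
n\ge48N\lceil\log_2q\rceil,
\end{equation}
then there is a resolving placement of $k$ datasets on $n$ workers with replication $N$. It uses at most $\nu=N(48\lceil\log_2q\rceil+1)$ distinct labels, and every $v_j$ and $a_j$ has at most three nonzero entries.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Combining the two theorems with an $[N,m,s+1]$ MDS code gives the following.

\begin{corollary}
\label{cor:optimal}
Let $N=s+m\ge3$ and $n\mid kN$. If~\eqref{eq:threshold} holds, then an optimal sum-then-encode code exists.
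\end{corollary}

The setting of~\cite{KKR} is the case $q=1$, in which~\eqref{eq:threshold} is vacuous. For smaller $m$, the logarithm can be removed by a different placement.

\begin{theorem}
\label{thm:linear}
There are absolute constants $c_0,C_0>0$ with the following property. Let $N=s+m\ge3$, $n\mid kN$, and $m\le\max\{1,c_0N/\log N\}$. If $n\ge C_0N$, then an optimal sum-then-encode code exists. For $m=1$, every worker sends $u_j$ itself.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:linear}.
\end{IEEEproof}

\section{Analysis}
\label{sec:analysis}
We first show that the hypotheses above cannot be weakened much. We then consider decoding, and finally placements that are fixed in advance.

\subsection{Necessary Conditions}

\begin{theorem}
\label{thm:converse}
Suppose that an optimal sum-then-encode code exists and that $N=s+m$ does not divide $n$.
\begin{enumerate}
\item We have $N\ge3$ and $n>2N$.
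\item If $s=0$, then $n>3N$. Moreover, there are idempotent matrices $P_1,\ldots,P_n$ of rank $d/N$ with $\sum_{j\in A_i}P_j=I_d$ for all $i$, while no set of workers meets every $A_i$ exactly once.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\alpha=n/N=k/l$, which is not an integer. For each straggler set, write the decoder as $g=\sum_jR_j\tilde g_j$, where $R_j\in\R^{d\times r}$ is zero for stragglers. The matrices $P_j=R_jM_j$ have rank at most $r$ and satisfy
\begin{equation}
\label{eq:sums}
\sum_{j\in A_i}P_j=I_d\ \text{ for all }i,\qquad\sum_{j=1}^nP_j=\alpha I_d.
\end{equation}
The second identity follows by summing the first over $i$.

1) The matrix $\sum_{j\notin A_1}P_j=(\alpha-1)I_d$ is invertible, so at least $m$ workers outside $A_1$ are not stragglers. Since this holds for every straggler set, $n-N\ge s+m$. As $N\nmid n$, we get $n>2N$.

Suppose that $N=2$. The sets $A_i$ are then the edges of an $l$-regular multigraph on the workers. By~\eqref{eq:sums}, a worker $j$ on an odd cycle has $P_j=I_d/2$ for every straggler set. If $s=1$, this fails when $j$ straggles. If $s=0$, it fails because $r=d/2$. So the multigraph is bipartite and regular, and $n$ is even, a contradiction.

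2) Now $d=Nr$. By~\eqref{eq:sums}, the block row $(R_j)_{j\in A_i}$ and the block column $(M_j)_{j\in A_i}$ are mutually inverse square matrices. Hence $M_jR_j=I_r$, and $M_jR_{j'}=0$ whenever distinct workers $j,j'$ share a dataset. In particular, $P_j$ is an idempotent of rank $r$. A set meeting every $A_i$ exactly once would have $k/l=\alpha$ elements, so there is none.

To prove $n>3N$, we adapt a trace argument of Rosenfeld~\cite{Rosenfeld}. Let $\Gamma$ be the $nr\times nr$ matrix with blocks $M_jR_{j'}$. Since $\sum_jR_jM_j=\alpha I_d$, its eigenvalues are $\alpha$ and $0$, with multiplicities $d$ and $(\alpha-1)d$. Block $(j,j')$ of $\Gamma-I$ vanishes unless $S_j\cap S_{j'}=\emptyset$. If $\alpha<3$, then no three of the sets $S_j$ are pairwise disjoint, so
\[
0=\mathrm{tr}\,(\Gamma-I)^3=d(\alpha-1)^3-d(\alpha-1).
\]
This makes $\alpha$ an integer, a contradiction.
\end{IEEEproof}

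\begin{remark}
Part 2 says that the $P_j$ form a Kochen--Specker configuration. They cannot all commute, since a common eigenvector would select exactly one worker from each $A_i$. It also gives a converse to Theorem~\ref{thm:framework}: a placement that supports every code of length $N$, including the $[N,N,1]$ code, satisfies a block form of~\eqref{eq:resolving}.
\end{remark}

\begin{remark}
Take $k=n$, and let $n_0$ be the least integer such that optimal sum-then-encode codes exist for all $n\ge n_0$. No such integer exists for $N=2$. For $N\ge3$ we have
\[
2N\le n_0\le48N\lceil\log_2N\rceil,
\]
and $n_0=\Theta(N)$ in the range of Theorem~\ref{thm:linear}. We do not know whether the logarithm is needed for larger $m$, and we have not optimized the constants.
\end{remark}

\subsection{Decoding Complexity and Numerical Stability}
Consider CommKS-GC with the placement of Theorem~\ref{thm:main}. The vectors $a_j$ are sparse, so forming $Y$ takes $\bigOh{nr}$ operations. Computing $Q$ and a right inverse of $GQ$ takes $\bigOh{N^3}$, and applying their product takes $\bigOh{Nd}$. Thus the size of the linear system does not depend on $n$, whereas it is $n-s$ in~\cite{YeAbbe}. The union bound used in~\cite{KKR} for Gaussian codes also carries over.

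\begin{proposition}
\label{prop:stability}
Let $G\in\R^{m\times N}$ have i.i.d.\ standard normal entries, and let $2\le m\le t\le N\le\kappa$. Except with probability at most
\begin{equation}
\label{eq:stability}
\frac1{\sqrt{2\pi}}\binom{\nu}{N-t}\left(\frac{6.414\,t}{\kappa(t-m+1)}\right)^{t-m+1},
\end{equation}
every set of $N-t$ stragglers can be decoded with a matrix $GQ$ of condition number at most $\kappa$.
\end{proposition}
\begin{IEEEproof}
For each set of $N-t$ distinct labels, fix an $N\times t$ matrix $Q$ with orthonormal columns orthogonal to the corresponding vectors $a_j$. These matrices serve all straggler sets, and there are at most $\binom\nu{N-t}$ of them. Each $GQ$ is an $m\times t$ standard Gaussian matrix. By~\cite[Theorem 4.5]{ChenDongarra}, for $x\ge t-m+1$, its condition number exceeds $xt/(t-m+1)$ with probability at most $(2\pi)^{-1/2}(6.414/x)^{t-m+1}$. Take $x=\kappa(t-m+1)/t$ and apply the union bound.
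\end{IEEEproof}

The corresponding bound in~\cite{KKR} is~\eqref{eq:stability} with $\nu=N$. Removing divisibility replaces $N$ by $\nu=\bigOh{N\log N}$ in the binomial coefficient, however large $n$ is.

\subsection{Arbitrary Placements}
When the placement is given, we allow the workers to weight their losses. A code \emph{uses $\tau$ weighted sums}, where $1\le\tau\le m$, if
\begin{equation}
\label{eq:weighted}
\tilde g_j=\sum_{t=1}^{\tau}M_j^{(t)}\sum_{i\in S_j}\omega_{jit}\,g_i
\end{equation}
for some scalars $\omega_{jit}$ and matrices $M_j^{(t)}\in\R^{r\times d}$. Each inner sum is one call to the gradient routine.

\begin{theorem}
\label{thm:weighted}
Let $N_\tau=s+m+\lceil m/\tau\rceil-1$. Consider codes that use $\tau$ weighted sums, send messages of length $d/m$, and tolerate $s$ stragglers.
\begin{enumerate}
\item Such a code exists on every placement in which all datasets have replication at least $N_\tau$.
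\item If such a code exists and no worker stores all datasets, then $n>N_\tau$.
\item For $n>N$, the placement that has one dataset for each $N$-subset of the workers supports such a code if and only if $N\ge N_\tau$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:weighted}.
\end{IEEEproof}

For $\tau=m$ we recover the replication $s+m$ of~\cite{YeAbbe,JM}. With a single sum, the worst placement needs $s+2m-1$. The placements of Theorem~\ref{thm:main} need only $s+m$, and they need no weights.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Since $n\mid kN$, the integer $n/\gcd(n,N)$ divides $k$. By merging datasets in equal groups, we may assume that $k=n/\gcd(n,N)$ and $l=q$. If $q=1$, we use fractional repetition. So let $q\ge2$ and $b=\lceil\log_2q\rceil$. Condition~\eqref{eq:threshold} now reads $k\ge48qb$.

It suffices to find a list of $k$ contexts in $\R^N$ in which \emph{every matrix occurs a multiple of $q$ times}. Indeed, associate the $i$-th context with $D_i$, split the occurrences of each matrix into sets of size $q$, and create one worker for each set. This gives $kN/q=n$ workers of load $q$, and~\eqref{eq:resolving} holds.

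To count occurrences, we use formal sums of symbols $[P]$, one for each rank-one matrix $P$, with coefficients modulo $q$. The \emph{count} of a list is the sum of $[P]$ over all occurrences in it. We want a list with count zero. Write $E_t=e_te_t^\top$. The next lemma moves any residue from one coordinate to another.

\begin{lemma}
\label{lem:transfer}
For every integer $c$, there is a list of exactly $12qb$ contexts in $\R^3$ with count $c([E_2]-[E_1])$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Parallelograms.} Let $a^\top v=1$, and let $x,y$ be linearly independent and orthogonal to $v$. Then $(a,x,y)$ is a basis, and its dual basis has the form $(v,x^*,y^*)$. So $va^\top+x^*x^\top+y^*y^\top=I_3$. It follows that, for $\xi,\eta\in\{0,1\}$, the matrices
\[
v(a+\xi x+\eta y)^\top,\quad(x^*-\xi v)x^\top,\quad(y^*-\eta v)y^\top
\]
form a context $\mathcal C_{\xi\eta}$. For $0\le c'<q$, take $c'$ copies each of $\mathcal C_{00}$ and $\mathcal C_{11}$, and $q-c'$ copies each of $\mathcal C_{10}$ and $\mathcal C_{01}$. The second matrix depends only on $\xi$, so each of its values occurs $q$ times. The same holds for the third matrix, which depends only on $\eta$. Hence any multiple of
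\begin{equation}
\label{eq:parallelogram}
[va^\top]-[v(a+x)^\top]-[v(a+y)^\top]+[v(a+x+y)^\top]
\end{equation}
is the count of a list of exactly $2q$ contexts.

\emph{Step 2: Changing one factor.} Let $a\ne a'$ satisfy $a^\top v=a'^\top v=1$. Put $x=(a'-a)/q$, and choose $y$ orthogonal to $v$ and independent of $x$. For integers $t$ and $w$, define
\begin{align*}
F(t)&=[v(a+tx)^\top],\qquad F'(t)=[v(a+tx+y)^\top],\\
\Pi(t,w)&=F(t+w)-F(t)-F'(w)+F'(0),\\
\Delta(t)&=F(t)-F(0)-t\,(F(1)-F(0)).
\end{align*}
For $w\ne0$, the sum $-\Pi(t,w)$ has the form~\eqref{eq:parallelogram}, with corner $a+tx$ and sides $wx$ and $y-tx$. For $\varepsilon\in\{0,1\}$ and $t>\varepsilon$,
\begin{align*}
\Delta(2t-\varepsilon)-2\Delta(t)&=F(2t-\varepsilon)-2F(t)+F(\varepsilon)\\
&=\Pi(t,t-\varepsilon)-\Pi(\varepsilon,t-\varepsilon).
\end{align*}
The map $t\mapsto\lceil t/2\rceil$ takes $q$ to $1$ in $b$ steps, and $\Delta(1)=0$. Therefore $\Delta(q)$ is an integer combination of $2b$ sums of the form~\eqref{eq:parallelogram}. Modulo $q$,
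\[
\Delta(q)=F(q)-F(0)=[va'^\top]-[va^\top].
\]
By Step 1, $c([va'^\top]-[va^\top])$ is the count of a list of exactly $4qb$ contexts.

\emph{Step 3: From $E_1$ to $E_2$.} The transpose of a context is a context, so Step 2 can change either factor. Apply it to each arrow in
\[
e_1e_1^\top\to e_1(e_1+e_2)^\top\to e_2(e_1+e_2)^\top\to e_2e_2^\top,
\]
and concatenate the three lists.
\end{IEEEproof}

For each $t\in[N-1]$, Lemma~\ref{lem:transfer} gives a list $\mathcal L_t$ with count $tk([E_{t+1}]-[E_t])$. We place $\mathcal L_t$ on the coordinates $t,t+1,t+2$ if $t\le N-2$, and on $N-1,N,N-2$ if $t=N-1$. Divide these lists into four batches. Three batches contain the lists with $t\le N-2$, according to $t\bmod3$, and the fourth contains $\mathcal L_{N-1}$.

The lists in a batch use disjoint coordinates, so they can run side by side. For each $p\in[12qb]$, take the union of their $p$-th contexts and add $E_t$ for every coordinate $t$ that the batch does not use. The result is a context in $\R^N$. Each added $E_t$ is added $12qb$ times, so it does not affect the count.

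The four batches give $48qb$ contexts. Append $k-48qb$ copies of $\{E_1,\ldots,E_N\}$. The final list has $k$ contexts, and its count is
\[
k\sum_{t=1}^N[E_t]+\sum_{t=1}^{N-1}tk\,([E_{t+1}]-[E_t])=Nk\,[E_N]=0,
\]
because $q\mid N$.

Every label is supported on at most three coordinates. Every label other than $E_1,\ldots,E_N$ occurs at least $q$ times in the first $48qb$ contexts, so there are at most $48bN$ such labels. This completes the proof.

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}
We merge the datasets into $\bigOh{\log N}$ chunks of unequal sizes, and place the chunks so that the server can recover the gradient of each one.

By Corollary~\ref{cor:optimal}, after enlarging $C_0$ we may assume that $q\ge2$ and that $N$ exceeds any given absolute constant. As in Appendix~\ref{app:main}, let $l=q$ and $k=nq/N$. A fractional repetition group with an MDS code serves $q$ datasets with $N$ workers and is decoded on its own. Taking $C_0\ge122$ and splitting off such groups, we may assume that $k=121q+\rho$ with $0<\rho<q$.

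\emph{1. Chunks.} Choose $h\ge0$ with $3\cdot2^h\le q+2<6\cdot2^h$. Expanding $q-2(2^h-1)$ and $\rho$ in binary, we can write
\[
q=\sum_{t=0}^hx_t2^t,\qquad\rho=\sum_{t=0}^h\rho_t2^t,
\]
with $x_t\in\{2,3\}$ for $t<h$, $x_h\in\{1,2,3\}$, and $0\le\rho_t\le5$. Let $y_t=x_t+\rho_t$. Merge the datasets into chunks, with $120x_t+y_t$ chunks of size $2^t$ forming \emph{class} $t$. The total number of chunks is $\mu=\bigOh{\log N}$. Since $y_t\le6x_t$, we can fix $20$ pairwise disjoint \emph{reserves}, each containing $y_t$ chunks of class $t$ for every $t$.

\emph{2. Placement.} Cut the interval $[0,Nk)$ into $n$ pieces of length $q$, one for each worker. Also cut it into $N$ \emph{rounds} of length $k$. In each round we hand out every chunk once, so that each worker receives a total size equal to its overlap with the round. A round contains at least $120$ whole workers, and we call $120$ of them \emph{regular}. At most three other workers overlap the round, with total overlap $q+\rho$.

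In round $i$, these other workers share reserve number $i\bmod20$. We assign its chunks in decreasing order of size, each to any of these workers that has room. If a chunk of size $2^t$ did not fit, the total free room would be at most $3(2^t-1)$. But the free room equals the total size of the unassigned chunks of the reserve, which is at least $2^t+2(2^t-1)$. So the assignment succeeds.

For the regular workers, draw independent fair bits $\varepsilon_0,\ldots,\varepsilon_{h-1}$, set $\varepsilon_{-1}=\varepsilon_h=0$, and let $z_t=2\varepsilon_t-\varepsilon_{t-1}$. Then $|z_t|\le x_t$ and $\sum_tz_t2^t=0$. Give $x_t+z_t$ slots of class $t$ to each of the first $60$ regular workers, and $x_t-z_t$ slots to each of the other $60$. Fill the slots with the chunks outside the reserve, uniformly and independently for each class. Different rounds use independent randomness.

A worker that overlaps two rounds receives chunks from two disjoint reserves. Hence every worker has load $q$, and every chunk has replication $N$.

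\emph{3. Independence properties.} Let $\chi_j\in\{0,1\}^\mu$ indicate the chunks of worker $j$. Say that $j$ \emph{sees} $w\in\R^\mu$ if $\chi_j^\top w\ne0$.

\begin{lemma}
\label{lem:sees}
Suppose that $w$ has at least two nonzero entries outside the reserve of a round. Then the expected number of regular workers of that round that see $w$ is at least $1.8$.
\end{lemma}
\begin{IEEEproof}
We ignore the reserve. Call two chunks an \emph{unequal pair} if they are in the same class and $w$ differs on them.

Suppose that there are two disjoint unequal pairs. A worker has at most $2x_t$ of the $120x_t$ slots of class $t$, so two given chunks share a worker with probability at most $1/60$. Thus the four chunks go to four distinct workers with probability at least $0.9$. Condition on this event. Swapping the chunks of one pair preserves the conditional distribution, and it changes $\chi_j^\top w$ at both workers that hold them. Each of these two workers therefore sees $w$ before or after the swap. So each pair contributes at least $1$ to the conditional expectation, which proves the claim in this case.

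Otherwise, since every class has at least four chunks, $w$ differs in at most one entry from a vector $\bar w$ that has a constant value $\bar w_t$ on each class $t$. As $w$ has two nonzero entries, $\bar w\ne0$. The value $\chi_j^\top\bar w$ equals
\[
\sum_{t\le h}x_t\bar w_t\pm\sum_{t<h}\varepsilon_t(2\bar w_t-\bar w_{t+1}),
\]
with each sign taken by $60$ workers. If $\bar w_{t+1}=2\bar w_t$ for all $t<h$, then the first sum is $q\bar w_0\ne0$. If not, the second sum is nonzero with probability at least $1/2$. So with probability at least $1/2$, at least $60$ workers see $\bar w$, and at least $59$ see $w$.
\end{IEEEproof}

Fix $w\in\R^\mu$ with at least two nonzero entries. Lemma~\ref{lem:sees} applies in at least $N-2\lceil N/20\rceil$ rounds, so the expected number of regular workers that see $w$ is at least $1.62N-3.6$. The rounds are independent, and each contributes at most $120$. By Hoeffding's inequality, fewer than $1.5N$ workers see $w$ with probability $e^{-\Omega(N)}$.

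This event depends on $w$ only through the set of binary vectors orthogonal to $w$. Such a set is determined by at most $\mu$ of its members that span it, so there are at most $2^{\mu^2}=e^{o(N)}$ such sets. By the union bound, for large $N$ there is a placement in which \emph{every} $w$ with at least two nonzero entries is seen by at least $1.5N$ workers. Fix this placement. A vector with one nonzero entry is seen by exactly $N$ workers.

\emph{4. Encoding.} Choose $c_0$ small enough that $m\mu\le N/2$ for large $N$. Let $T$ be a set of $n-s$ workers. For $U\subseteq T$, let $p$ be the dimension of the space of vectors that no worker in $U$ sees. We claim that $|T\setminus U|\ge mp$. If $p=1$, a nonzero vector in this space is seen by at least $N-s=m$ workers of $T$. If $p\ge2$, the space contains a vector with at least two nonzero entries, and it is seen by at least $1.5N-s\ge m\mu\ge mp$ workers of $T$. None of these workers is in $U$, which proves the claim.

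The case $U=T$ shows that $(\chi_j)_{j\in T}$ spans $\R^\mu$. Edmonds' theorem~\cite{Edmonds} states that a matroid on $T$ has $m$ disjoint bases if and only if $|T\setminus U|\ge m(\mathrm{rank}\,T-\mathrm{rank}\,U)$ for all $U\subseteq T$. Hence $(\chi_j)_{j\in T}$ contains $m$ disjoint bases of $\R^\mu$.

Let worker $j$ send $\mat{u_j}f_j$, where $f_j\in\R^m$. The messages from $T$ determine the gradients of all chunks if the vectors $\chi_j\otimes f_j$, $j\in T$, span $\R^{\mu m}$. They do so when $f_j=e_t$ on the $t$-th basis. Thus a maximal minor is a nonzero polynomial in the $f_j$, and almost every choice of the $f_j$ works for all $T$ at once. For $m=1$, the choice $f_j=1$ works. This completes the proof.

\section{Proof of Theorem~\ref{thm:weighted}}
\label{app:weighted}
1) We use interpolation as in~\cite{JM}, and multiply two packed polynomials as in~\cite{FY}. Choose distinct reals $x_1,\ldots,x_n,\beta_1,\ldots,\beta_m$. Partition $[m]$ into sets $J_1,\ldots,J_\tau$ of size at most $\lceil m/\tau\rceil$.

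For $p\in J_t$, let $\lambda_p$ be the polynomial of degree $|J_t|-1$ that equals $1$ at $\beta_p$ and vanishes at the other points $\beta_{p'}$ with $p'\in J_t$. For each $i$ and $t$, let $\omega_{it}$ be a polynomial of degree at most $n-N_\tau+m-1$ that vanishes at $x_j$ for all $j\notin A_i$, equals $1$ at $\beta_p$ for $p\in J_t$, and vanishes at $\beta_p$ for $p\notin J_t$. Define
\[
\Phi(x)=\sum_{t=1}^\tau\sum_{p\in J_t}\lambda_p(x)\,\mathrm{mat}\Big(\sum_i\omega_{it}(x)g_i\Big)e_p.
\]
Worker $j$ sends $\Phi(x_j)$, which has the form~\eqref{eq:weighted}. The degree of $\Phi$ is at most $n-N_\tau+m+\lceil m/\tau\rceil-2=n-s-1$, so any $n-s$ messages determine it. Finally, $\Phi(\beta_p)=\mat{g}e_p$ for every $p\in[m]$.

2) Fix a set $T$ of $n-s$ workers with decoding matrix $R\in\R^{d\times(n-s)r}$. Let $B_i$ be the block column $(M_{ji})_{j\in T}$, where $M_{ji}=0$ for $i\notin S_j$. Then $RB_i=I_d$ for all $i$. By~\eqref{eq:weighted}, the $p$-th row of $B_i$ lies in a space $V_p$ of dimension at most $\tau$ that does not depend on $i$.

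The kernel of $R$ has dimension $z=(n-s)r-d$. So there is a set $J$ of $z$ coordinates such that, on this kernel, every coordinate is a fixed linear combination of those in $J$. The columns of $B_i-B_{i'}$ lie in the kernel. Hence all its rows lie in $V=\sum_{p\in J}V_p$.

Consider a row of $B_1$, and let $j$ be the worker to which it belongs. Choose $i'\notin S_j$. The same row of $B_{i'}$ is zero, so the row of $B_1$ lies in $V$. Therefore
\[
d=\mathrm{rank}\,B_1\le\dim V\le\tau\,((n-s)r-d).
\]
Since $d=mr$, we get $n-s\ge m+\lceil m/\tau\rceil$, that is, $n>N_\tau$.

3) Sufficiency is part 1. For necessity, fix $N+1$ workers and keep only the $N+1$ datasets stored entirely on them, setting all other partial gradients to zero. The remaining workers then send zero, and each fixed worker misses one of the kept datasets. Part 2, applied to the fixed workers, gives $N+1>N_\tau$.

\end{document}
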